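# Optimal Order of Convergence for Decentralized Dictionary Learning via ℓ⁴-Norm Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are spread over a network, a dictionary must be learned through short messages between neighbors. Lu and Lian gave a decentralized algorithm for ℓ⁴-norm maximization and showed that it approaches the centralized solution linearly, with any ratio above the sparsity level. We determine how much faster an arbitrary protocol can be.

Let the dictionary be $n\times n$, and let each node hold $m$ Bernoulli–Gaussian samples, where $m$ is at least a large power of $n$. Every time-varying directed network assigns an explicit integer $k$ to each node and time. The smallest achievable deviation from the centralized solution is $m^{-E/2+o(1)}$. Here $E=1$ if each node sends $o(n^2)$ words, $E=k$ from order $n^2$ up to $o(n^3)$ words, and $E=2^k-1$ from order $n^3$ up to $o(n^4)$ words. Thus superlinear convergence requires messages as large as the Hessian, and an order above two requires messages as large as the whole fourth-moment tensor. The lower bounds allow arbitrary messages and unlimited computation.

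## I. Introduction

Sensors and other networked devices often hold more data than they can transmit. A decentralized algorithm lets them solve a joint problem by exchanging summaries. Its quality depends on the number of exchanges, the size of the summaries, and how closely the result agrees with that of a central processor.

In orthogonal complete dictionary learning (DL), the data have the form $Y=D_oX$, with $D_o$ orthogonal and $X$ sparse. The Matching, Stretching, and Projection (MSP) algorithm of Zhai et al. [2] estimates $D_o^{\mathsf T}$ by maximizing $\|AY\|_4^4$ over orthogonal $A$. Lu and Lian [1] introduced a decentralized version, DMSP, whose nodes exchange $n\times n$ gradients over a time-varying directed graph. They assume a good starting point, accurate consensus and enough samples. Their theorem then says that the deviation between DMSP and MSP contracts by any prescribed ratio $\alpha\in(\theta,1)$, where $\theta$ is the sparsity level.

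One motivation in [1] is the superlinear convergence of MSP, which is locally cubic on the idealized objective $\|A\|_4^4$ [2]. We ask whether any decentralized protocol can approach the centralized dictionary that fast, and at what cost.

### A. Previous Work

General methods for decentralized DL and for optimization under orthogonality constraints come with sublinear guarantees [3]–[5]. For statistically similar data, a node can do better by correcting its own objective with the gradients [6], [7] or Hessians [8] of other nodes. Our matching algorithm combines this known idea with asynchronous relaying [9]. Our main contribution is the lower bound.

Earlier lower bounds are of two kinds.

- **Bounds for restricted algorithms.** Arjevani and Shamir [10] bound the number of rounds for convex problems under a span assumption, and treat arbitrary messages for one round. They note that their constructions do not cover randomly partitioned data, and they ask for assumption-free bounds with several rounds. The network bounds in [11], [12] and the second-order bound in [13] are proved in oracle models.
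- **Bounds on total communication.** These allow arbitrary messages. They concern worst-case convex problems [14], [15] or the estimation of a population parameter [16], and do not determine an order of convergence.

Neither kind applies to the model of [1], where the objective is a fixed quartic and the data distribution is prescribed. We know of no earlier lower bound on rounds for this model.

Our induction follows the pattern of pointer-chasing arguments [17]. One step adapts the density-restoring partition of Göös, Pitassi and Watson [18], which was applied to pointer chasing in [19]. The main new ingredient is a covering theorem for the orthogonal matrices whose gradients are almost determined by a given subspace of fourth moments.

### B. Our Contributions

- We find the optimal exponent of the deviation at every node and time of every time-varying directed network. It changes at $n^2$, $n^3$ and $n^4$ words per node.
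- We prove the lower bounds for all protocols, even those that know $D_o$, and for the easier task of approximating any stationary point.
- We show that the local contraction ratio of MSP on Bernoulli–Gaussian data is $\theta+o(1)$. So the restriction $\alpha>\theta$ in [1] reflects the true behavior of DMSP. With messages of the same order of size, the best ratio per traversal of the network is $m^{-1/2+o(1)}$.

### Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. The space of symmetric tensors of order four on $\mathbb R^n$ is $\mathcal T$. A product of four vectors, such as $u^3v$, means their symmetrized tensor product. We write $Q[z_1,\dots,z_l]$ for the contraction of $Q$ in $l$ slots. The orthogonal projections onto a subspace $K$ and its complement are $P_K$ and $P_K^\perp$, and $\sigma_g$ is the $g$th largest singular value. The rows of $A$ are $u_1,\dots,u_n$, and $A_B$ consists of the rows indexed by $B$.

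We use the standard fact that a subset of the unit ball of a $q$-dimensional normed space has an $\eta$-net of size at most $(1+2/\eta)^q$.

## II. Problem Formulation

There are $N\ge2$ nodes. Node $j$ holds $Y_j=D_oX_j\in\mathbb R^{n\times m}$, where $D_o\in\mathrm O(n)$. All entries of the $X_j$ are independent. Each is standard Gaussian with probability $\theta\in(0,1)$ and zero otherwise. Put $\rho=m^{-1/2}$ and $Y=[Y_1,\dots,Y_N]$, and let

$$A^\star\in\arg\max_{A\in\mathrm O(n)}\|AY\|_4^4. \tag{1}$$

Communication takes place in rounds $s=0,1,\dots$ over directed graphs $\mathcal G^{(s)}$. Each consensus step of DMSP counts as one round. The *view* of a node at time $s$ consists of its data and the messages received before round $s$. In round $s$ it sends its out-neighbors a bit string, which may be any measurable function of its view and of shared randomness.

Message lengths are fixed in advance, and each node sends at most $L$ bits in total. A *word* is $\log_2m$ bits. At time $t$, node $i$ outputs $A_i^{(t)}\in\mathrm O(n)$. Its deviation is

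$$\delta_i^{(t)}=\min_P\|A_i^{(t)}-PA^\star\|,$$

where $P$ ranges over signed permutation matrices.

Write $(j,s)\leadsto(i,t)$ if one can travel from $j$ at time $s$ to $i$ at time $t$, in each round either waiting or following an edge of that round. For $j\ne i$, let $s_j(i,t)$ be the largest such $s\ge0$, or $-\infty$ if there is none. Define the *depth* by

$$k(i,t)=1+\min_{j\ne i}k\big(j,s_j(i,t)\big),\qquad k(j,-\infty)=0. \tag{2}$$

We always have $k(i,t)\le t+1$, with equality on the complete graph. For $r\in\{0,1,2\}$ define

$$E_r(0)=0,\qquad E_r(k)=1+rE_r(k-1). \tag{3}$$

For $k\ge1$ this gives $E_0(k)=1$, $E_1(k)=k$ and $E_2(k)=2^k-1$.

Except in Theorem 7, statements refer to a sequence of instances in which $\theta$, $N$, the graphs and $t$ are fixed, while

$$n\to\infty,\qquad \log m/\log n\to\infty. \tag{4}$$

We write $x\lesssim y$ if $x\le n^Cy$ for a constant $C$. Under (4), $n^C=\rho^{-o(1)}$.

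## III. ℓ⁴-Based Dictionary Learning Algorithms

### A. Centralized Algorithm

Let $T_j$ be the average of $y^{\otimes4}$ over the columns of $Y_j$. Put $T=\frac1N\sum_jT_j$ and $T_o=\mathbb ET$. For $S\in\mathcal T$ let $f_S(A)=\sum_a\langle S,u_a^4\rangle$. Problem (1) maximizes $f_T$.

Let $d=\binom n2$, and let $\Phi_A:\mathbb R^d\to\mathcal T$ have the columns

$$\varphi_{ab}(A)=u_a^3u_b-u_b^3u_a,\qquad a<b.$$

Up to a constant factor, the Riemannian gradient of $f_S$ is $F_S(A)=\Phi_A^*S$. For $A\in\mathrm O(n)$ the columns are orthogonal and have norm $1/\sqrt2$. Each column is 8-Lipschitz on $\mathrm O(n)$, so

$$\|F_S(A)-F_S(A')\|\le8n\|S\|\,\|A-A'\|. \tag{5}$$

Let $G_S(A)$ be the matrix with rows $S[u_a,u_a,u_a]$. One step of MSP maps $A$ to the orthogonal polar factor of $G_T(A)$, which we denote by $\mathrm{MSP}(A)$.

### B. Decentralized Algorithm

For $r\in\{1,2\}$ and any $n\times n$ matrix $A$, put

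$$J_r(A)=\operatorname{span}\{u_a^{4-r}w_1\cdots w_r:\ a\in[n],\ w_1,\dots,w_r\in\mathbb R^n\}.$$

This space has dimension at most $n^{r+1}$. The projection of $T_j$ onto it carries the derivatives of $f_{T_j}$ at $A$ up to order $r$. The space is unchanged by signed permutations of the rows, so the nodes need no common initialization.

**Algorithm 1 (order $r$, horizon $t$).** At each time $s=0,\dots,t$, node $i$ does the following.

1. For each $j\ne i$, take the newest record $(\tilde A_j,R_j)$ of $j$ received so far, and set $\hat T_{ij}=R_j+P^\perp_{J_r(\tilde A_j)}T_i$. If there is no record, or if $j=i$, set $\hat T_{ij}=T_i$.
2. Let $A_i^{(s)}$ maximize $f_{\hat T}$ over $\mathrm O(n)$, where $\hat T=\frac1N\sum_j\hat T_{ij}$.
3. Round $A_i^{(s)}$ to $\tilde A_i$. Round $P_{J_r(\tilde A_i)}T_i$ to $R_i$, in an orthonormal basis of $J_r(\tilde A_i)$ determined by $\tilde A_i$. These form the new record of $i$.
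4. Send the newest known record of every node, with time stamps.

Rounding uses mesh $\eta=\rho^{E_r(t+1)}$ and clips to $[-n^3,n^3]$. Each number takes $O(1)$ words, so each node sends $O(n^{r+1})$ words. We do not charge for local computation.

## IV. Convergence Analysis

**Theorem 1 (Informal version of Theorem 7).** *For $r\in\{1,2\}$, the best deviation achievable with between $Cn^{r+1}$ and $o(n^{r+2})$ words per node is $\rho^{E_r(k(i,t))+o(1)}$. With $o(n^2)$ words it is $\rho^{1+o(1)}$, as it is without communication.*

In other words, one unit of depth turns a deviation $\delta$ into $\rho\,\delta^r$, and no protocol does better. We first locate MSP and DMSP on this scale.

**Theorem 2.** *With probability $1-o(1)$, the maximizer $A^\star$ is unique up to signed permutations and is a fixed point of MSP. Moreover, uniformly over $A,A'\in\mathrm O(n)$ within $\rho^{1/4}$ of $A^\star$,*

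$$\|\mathrm{MSP}(A)-\mathrm{MSP}(A')\|=(\theta+o(1))\|A-A'\|.$$

The proof is in Appendix B. If MSP is at $A$ and all nodes of DMSP are at $A'$, then even exact consensus contracts their deviation only by $\theta+o(1)$. Algorithm 1 is much faster.

**Theorem 3.** *With probability $1-o(1)$, Algorithm 1 satisfies $\delta_i^{(t)}\lesssim\rho^{E_r(k(i,t))}$ for all $i$. With the same probability, $\delta_i^{(t)}\lesssim\rho$ is achievable without communication. If $k(i,t)\ge2$, then $\delta_i^{(t)}\lesssim\rho^E$ is achievable for any fixed $E\ge1$ with $O(n^4)$ words.*

The proof is in Appendix C.

For the lower bound, we describe what a node has revealed by a subspace $K\subset\mathcal T$. Given $\tau>0$ and an integer $1\le g\le d$, define the set of *exposed* dictionaries

$$\mathcal X(K)=\{A\in\mathrm O(n):\ \sigma_g(P_K^\perp\Phi_A)\le\tau\}. \tag{6}$$

At an exposed $A$, the projection $P_KT_j$ nearly determines the local gradient in all but fewer than $g$ directions.

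Lemma 9 restricts the law of $Y_j$ to an event of probability $1-o(1)$ on which all projections of $T_j$ have bounded density. Call the resulting measure $\mu$. For $\delta>0$ and $w\in\mathbb R^d$ put

$$\mathcal H(A,w)=\{Y_j:\ \|F_{T_j}(A)-w\|\le N\delta\}.$$

**Theorem 4.** *Suppose $\zeta=2Nn^3\delta/(\rho\tau)<1$. Put $\xi=\zeta^{g/2}$, and let $L\ge0$. Every measurable set of values of $Y_j$ can be partitioned into finitely many pieces and a remainder of $\mu$-measure at most $2^{-L}\xi$, with the following property. Each piece $\mathcal R$ has a subspace $K$ such that*

$$\dim K\le g+\frac{2L}{\log_2(1/\zeta)},$$

$$\mu(\mathcal R\cap\mathcal H(A,w))\le\xi\,\mu(\mathcal R)\quad\text{for all }A\in\mathrm O(n)\setminus\mathcal X(K)\text{ and all }w.$$

The proof is in Appendix D. On each piece, the local gradient can be predicted only at exposed dictionaries. The next theorem shows that there are few of these.

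**Theorem 5.** *Let $r\in\{0,1,2\}$, $g=o(n^2)$ and $q=o(n^{r+2})$, and let $\tau$ be a fixed positive power of $\rho$. The following hold uniformly over $K$ with $\dim K\le q$.*

1. *If $r=0$, then $\mathcal X(K)$ is empty for large $n$.*
2. *If $r\in\{1,2\}$, then $\mathcal X(K)$ is covered by $\tau^{-o(n^2)}$ balls of radius $\tau^{1/r-o(1)}$ with centers in $\mathrm O(n)$.*

The proof is in Appendix E.

Suppose now that a node finds an accurate stationary point. It has then predicted the local gradient of another node, so that point is exposed. By Theorem 5, the other node could already have written down a short list containing a less accurate stationary point. This suggests an induction on lists.

**Theorem 6.** *Let $r\in\{0,1,2\}$, and consider deterministic protocols with $L=o(n^{r+2}\log m)$. Let $\mathcal L\subset\mathrm O(n)$ be a list of at most $m^{o(n^2)}$ matrices determined by the view of node $i$ at time $t$. For every fixed $\varepsilon>0$,*

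$$\mathbb P\Big(\exists A\in\mathcal L:\ \|F_T(A)\|\le\rho^{E_r(k(i,t))+\varepsilon}\Big)\to0.$$

*If $k(i,t)=1$, no bound on $L$ is needed.*

The proof is in Appendix F. We can now state the main result, in which $m$ need only be polynomial in $n$.

**Theorem 7 (Optimal order of convergence).** *Fix $\theta$, $N$, the graph sequence, a node $i$, a time $t$ and $\varepsilon\in(0,1)$. Put $k=k(i,t)$. There are $\gamma,C>0$ such that the following hold for all $n\ge1/\gamma$, $m\ge n^{1/\gamma}$, $D_o\in\mathrm O(n)$ and $r\in\{0,1,2\}$.*

1. *Every randomized protocol with at most $\gamma n^{r+2}$ words per node satisfies, with probability at least $1-\varepsilon$,*
$$\min\big\{\delta_i^{(t)},\ \|F_T(A_i^{(t)})\|\big\}\ge m^{-E_r(k)/2-\varepsilon}.$$
*The protocol may depend on $D_o$ and on the whole graph sequence. If $k=1$, the bound holds for every budget.*

2. *There is a protocol, independent of $D_o$ and of the graphs, that uses at most $Cn^{r+1}$ words per node (none if $r=0$) and satisfies, with probability at least $1-\varepsilon$,*
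$$\delta_i^{(t)}\le m^{-E_r(k)/2+\varepsilon}.$$

*Proof.* If part 1 failed for every $\gamma$, counterexamples with $\gamma\to0$ would form a sequence satisfying (4). Unless $k=1$, they would also have $L=o(n^{r+2}\log m)$. Fix the shared randomness in each so that the bound is still violated with probability above $\varepsilon$.

We have $F_T(PA^\star)=0$ for every signed permutation $P$. So (5) and (7) below give $\|F_T(A_i^{(t)})\|\lesssim\delta_i^{(t)}$ with probability $1-o(1)$. This contradicts Theorem 6 for the list $\{A_i^{(t)}\}$. Part 2 follows from Theorem 3 in the same way. ∎

## V. Results for Specific Networks

### A. Undirected Networks

Consider a time-invariant strongly connected graph. Unrolling (2) shows that $k(i,t)$ is the least $k$ for which there are nodes $j_1,\dots,j_k$ and $j_{k+1}=i$ with

$$\sum_{l=1}^k\operatorname{dist}(j_l,j_{l+1})>t.$$

If the graph is undirected with diameter $\Delta$, each term is at most $\Delta$. Alternating between two farthest nodes attains this value. Hence $\min_ik(i,t)=1+\lfloor t/\Delta\rfloor$.

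Fix a non-integer $E>1$. Under (4), Theorems 3 and 7 give the exact number of rounds needed for all nodes to reach deviation $m^{-E/2}$ with probability $1-o(1)$. In the table, $C$ depends on $E$ and on the graph.

| Words per node | Rounds necessary and sufficient |
|---|---|
| $o(n^2)$ | no fixed number suffices |
| $Cn^2$ to $o(n^3)$ | $\Delta\lfloor E\rfloor$ |
| $Cn^3$ to $o(n^4)$ | $\Delta\lfloor\log_2(E+1)\rfloor$ |
| $Cn^4$ or more | $\Delta$ |

### B. Directed Networks

For a directed graph, let $\bar\Delta$ be the largest average distance between consecutive terms of a closed sequence of nodes. Splitting the sequence $j_1,\dots,j_{k+1}$ into cycles gives $k(i,t)=t/\bar\Delta+O(1)$, with a constant independent of $t$.

The quantity $\bar\Delta$ can be smaller than the diameter. Take the path $1\to2\to\dots\to N$ together with all backward edges. Its diameter is $N-1$. A run of forward steps has total length at most $N-1$ and is followed by a backward step of length 1, so $\bar\Delta=N/2$.

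## VI. Conclusion

With messages of the size used by DMSP, convergence to the centralized dictionary is at best linear, although the ratio can be reduced from $\theta$ to $m^{-1/2+o(1)}$. Order $n^3$ words give quadratic convergence, and no higher order is possible with $o(n^4)$ words.

As in [1], these results concern the deviation from the centralized solution, not the statistical error of that solution. They determine exponents for a fixed network and horizon. The constant $\gamma$ is not optimized, and the behavior within a constant factor of each threshold remains open.

## Appendix A: Lemmas for the Convergence Analysis

Our estimates are invariant under rotations, so we use coordinates in which $D_o=I$. Throughout, $n$ is large.

We have $\mathbb E\|T_j-T_o\|^2\le\mathbb E\|y\|^8/m\le(n+6)^4\rho^2$ and $\|T_o\|\le n(n+2)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\|T_j-T_o\|\le n^3\rho\quad\text{and}\quad\|T_j\|\le n^3\qquad\text{for all }j. \tag{7}$$

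Independence of the coordinates gives

$$\langle T_o,u^3v\rangle=3\theta(1-\theta)\sum_cu(c)^3v(c)+3\theta^2\|u\|^2\langle u,v\rangle. \tag{8}$$

If $A,A'\in\mathrm O(n)$ and $V=A-A'$, then $VA^{\mathsf T}+A'V^{\mathsf T}=0$. Therefore

$$\|V+V^{\mathsf T}\|\le(\|A-I\|+\|A'-I\|)\,\|V\|. \tag{9}$$

**Lemma 8.** *Suppose $\|S-T_o\|\lesssim\rho$.*

1. *Every maximizer $A$ of $f_S$ satisfies $\|PA-I\|\lesssim\sqrt\rho$ for some signed permutation $P$.*
2. *If $A,A'\in\mathrm O(n)$ are within $\rho^{1/4}$ of $I$, then $\|A-A'\|\le C_\theta\|F_S(A)-F_S(A')\|$.*

*Proof.* By (8), $f_{T_o}(A)=3\theta(1-\theta)\|A\|_4^4+3\theta^2n$. Since $|f_S-f_{T_o}|\lesssim\rho$, a maximizer has $n-\|A\|_4^4\lesssim\rho$. The squared distance from $u_a$ to the nearest signed coordinate vector is

$$2(1-\|u_a\|_\infty)\le2(1-\|u_a\|_4^4).$$

These squared distances have sum $\lesssim\rho$. The coordinate directions are distinct because the rows are orthogonal. This proves part 1.

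By (8), $F_{T_o}(A)$ is $3\theta(1-\theta)$ times the strict upper triangle of

$$\Psi(A)=A^{\circ3}A^{\mathsf T}-A(A^{\circ3})^{\mathsf T},$$

where $\circ3$ is the entrywise cube. The derivative of $\Psi$ at $I$ is $V\mapsto V^{\mathsf T}-V$, and its second derivatives near $I$ are $\lesssim1$. With $V=A-A'$, inequality (9) gives $\Psi(A)-\Psi(A')=-2V+o(\|V\|)$. By (5), the tensor $S-T_o$ contributes only $o(\|V\|)$. This proves part 2. ∎

We use the following result of Rudelson and Vershynin [20, Theorem 1.1]. *If a random vector has independent real coordinates with densities at most 1, then its orthogonal projection onto any $q$-dimensional subspace has density at most $C_0^q$, where $C_0$ is an absolute constant.*

**Lemma 9.** *The law of $Y_j$ has a restriction $\mu$ of mass $1-o(1)$ such that, for every subspace $K\subset\mathcal T$ of dimension $q$, the image of $\mu$ under $Y_j\mapsto P_KT_j$ has density at most $(n^3/\rho)^q$.*

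*Proof.* Consider a column $x$ with support $\Omega$ of size $\nu$. Given a nonempty $\Omega$, the direction $\omega=x/\|x\|$ is independent of $\|x\|^2\sim\chi^2_\nu$. If $\nu\ge4$, the density of $\|x\|^4$ at $z$ equals the $\chi^2_{\nu-2}$ density at $\sqrt z$ divided by $2(\nu-2)$. In particular it is at most 1.

Put $\psi=\omega^{\otimes4}$ if $\nu\ge4$, and $\psi=0$ otherwise. Given $\Omega$, the degree-four Hermite component of $\langle Q,x^{\otimes4}\rangle$ has second moment $24\|Q|_{\Omega^4}\|^2$. Every quadruple of indices lies in a four-element set, which is contained in $\Omega$ with probability $\theta^4$. Also $\mathbb E[\|x\|^8\mid\Omega]\le(n+6)^4$. Hence, for all $Q\in\mathcal T$,

$$\mathbb E\langle Q,\psi\rangle^2\ge2\lambda\|Q\|^2,\qquad\lambda=12\theta^4(n+6)^{-4}.$$

Let $\Sigma=\frac1m\sum_l\psi_l\psi_l^*$, where the sum runs over the columns. Then $\mathbb E\|\Sigma-\mathbb E\Sigma\|^2\le1/m$. So $\Sigma\succeq\lambda I$ with probability at least $1-1/(m\lambda^2)=1-o(1)$. Let $\mu$ be the restriction to this event, which depends only on supports and directions.

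Condition on all supports and directions, and on the columns with $\nu<4$. Then $P_KT_j$ is an affine function of the remaining independent variables $\|x_l\|^4$. Its linear part has $q$ singular values, all at least $\sqrt{\lambda/m}$. It is therefore an orthogonal projection of rank $q$, followed by a map whose determinant is at least $(\rho\sqrt\lambda)^q$ in absolute value. The conditional density is at most $(C_0/(\rho\sqrt\lambda))^q\le(n^3/\rho)^q$. Averaging over the conditioning finishes the proof. ∎

**Lemma 10.** *Let $x_1,\dots,x_D$ have norm at most 1, and let each be at distance at least $\tau_1$ from the span of its predecessors. Let $0<\beta<1$. If all of them are within $\tau_0\le1$ of a subspace of dimension at most $\beta D/2$, then $\tau_1\le2\tau_0^{1-\beta/2}$.*

*Proof.* We have $\|x_1\wedge\dots\wedge x_D\|\ge\tau_1^D$. Split each vector into its projection onto the subspace and a residual, and expand the product into $2^D$ terms. Terms with more than $\beta D/2$ projections vanish. Every other term has norm at most $\tau_0^{D(1-\beta/2)}$. ∎

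For the next lemma and Appendix E, fix $\beta\in(0,1/10)$ and let $\tau$ be a fixed positive power of $\rho$. Partition $[n]$ into blocks $B_0,B_1,\dots$ with sizes between $\beta n$ and $2\beta n$. There are at most $1/\beta$ blocks.

**Lemma 11.** *Let $r\in\{1,2\}$, and let $K'\subset(\mathbb R^n)^{\otimes r}$ be a subspace of dimension at most $\beta^4n^r/2$. The unit vectors $u$ with $\operatorname{dist}(u^{\otimes r},K')\le\tau^{1-\beta}$ are covered by $\tau^{-4\beta n}$ balls of radius $2\tau^{1/r-\beta}$.*

*Proof.* For $r=1$, take a $\tau$-net of the unit ball of $K'$.

Let $r=2$ and $\sigma=\tau^{(1-\beta)/2}$. For a block $B$, let $K'_B$ be the projection of $K'$ onto $\mathbb R^B\otimes\mathbb R^n$. For $x\in\mathbb R^B$ with $\|x\|\le1$, consider the linear map

$$y\mapsto P^\perp_{K'_B}(x\otimes y),\qquad y\in\mathbb R^n.$$

Let $Z_x$ be the span of its right singular vectors with singular value at most $\sigma$. Call $x$ *degenerate* if $\dim Z_x\ge\beta n$.

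We claim that all degenerate $x\in\mathbb R^B$ are within $\sigma^{1-\beta}$ of a subspace $W_B$ of dimension less than $\beta^2n$. Otherwise we can choose $\lceil\beta^2n\rceil$ degenerate vectors $x_l$, each farther than $\sigma^{1-\beta}$ from the span of its predecessors. Tensor each $x_l$ with an orthonormal basis of $Z_{x_l}$. This gives $D\ge\beta^3n^2$ vectors, each farther than $\sigma^{1-\beta}$ from the span of its predecessors. All are within $\sigma$ of $K'_B$, which has dimension at most $\beta D/2$. Lemma 10 gives $\sigma^{1-\beta}\le2\sigma^{1-\beta/2}$, which is false for small $\sigma$. The claim follows.

Now take $u$ as in the statement. Round its entries toward zero on the grid of mesh $\tau$, obtaining $\bar u$.

If every $\bar u_B$ is degenerate, then $u$ is within $\beta^{-1/2}\sigma^{1-\beta}+\sqrt n\,\tau$ of $\bigoplus_BW_B$. This space has dimension at most $\beta n$.

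If some $\bar u_B$ is not degenerate, then

$$\sigma\operatorname{dist}(u,Z_{\bar u_B})\le\operatorname{dist}(\bar u_B\otimes u,K'_B)\le\sigma^2+\sqrt n\,\tau\le2\sigma^2.$$

So $u$ is within $2\sigma$ of $Z_{\bar u_B}$, which has dimension less than $\beta n$.

At most $1+\beta^{-1}(3/\tau)^{2\beta n}$ subspaces occur in the two cases. Take a $\tau$-net of the unit ball of each. The total number of points is at most $\tau^{-4\beta n}$. The stated radius suffices because $\sigma^{1-\beta}=\tau^{1/2-\beta+\beta^2/2}$. ∎

## Appendix B: Proof of Theorem 2

Assume (7). Uniqueness follows from Lemma 8. MSP commutes with signed permutations of the rows, so we may assume $\|A^\star-I\|\lesssim\sqrt\rho$. By (8), on $\mathrm O(n)$,

$$G_T(A)=3\theta(1-\theta)A^{\circ3}+3\theta^2A+G_{T-T_o}(A).$$

Put $V=A-A'$. By (9), the symmetric part of $V$, and hence its diagonal, is $o(\|V\|)$. The derivative of the entrywise cube at $I$ is $V\mapsto3\operatorname{diag}(V)$. Therefore

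$$G_T(A)-G_T(A')=3\theta^2V+o(\|V\|).$$

Both $G_T(A)$ and $G_T(A')$ are at distance $\lesssim\rho^{1/4}$ from $3\theta I$. The polar map $G\mapsto(GG^{\mathsf T})^{-1/2}G$ has derivative $H\mapsto(H-H^{\mathsf T})/(6\theta)$ at $3\theta I$. Its power series shows that its second derivative is bounded nearby. Hence

$$\mathrm{MSP}(A)-\mathrm{MSP}(A')=\theta V+o(\|V\|).$$

Finally, $G_T(A^\star)A^{\star\mathsf T}$ is symmetric because $F_T(A^\star)=0$. It is positive definite because it is close to $3\theta I$. So $A^\star$ is the polar factor of $G_T(A^\star)$. ∎

## Appendix C: Proof of Theorem 3

Assume (7), so that no clipping occurs. Suppose node $i$ holds a record of $j$, and put $J=J_r(\tilde A_j)$. Up to a rounding error of norm $\lesssim\eta$,

$$\hat T_{ij}-T_j=P_J^\perp(T_i-T_j). \tag{10}$$

Without a record, (10) holds with $J=\{0\}$. In particular $\|\hat T-T_o\|\lesssim\rho$.

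Apply signed permutations to bring $A_i^{(s)}$ and $A^\star$ near $I$. Since $F_{\hat T}(A_i^{(s)})=0=F_T(A^\star)$, Lemma 8 gives

$$\delta_i^{(s)}\le C_\theta\|\Phi_{A^\star}^*(\hat T-T)\|. \tag{11}$$

Suppose each row $u$ of $A^\star$ has the form $\tilde u+v$, where $\pm\tilde u$ is a row of $\tilde A_j$ and $\|v\|\le e\le1$. Let $w$ be a unit vector. In the expansion of $(\tilde u+v)^3w$, the terms of degree less than $r$ in $v$ belong to $J$. So $\operatorname{dist}(u^3w,J)\le7e^r$, and $\|P_J^\perp\Phi_{A^\star}\|\lesssim e^r$.

The newest record of $j$ that node $i$ holds at time $s$ was made at time $s_j=s_j(i,s)$. Equations (10) and (11) now give

$$\delta_i^{(s)}\lesssim\eta+\rho\max_{j\ne i}\big(\delta_j^{(s_j)}+\eta\big)^r,$$

where $\delta_j^{(-\infty)}=1$. Induction on $s$, using (2) and (3), yields $\delta_i^{(s)}\lesssim\rho^{E_r(k(i,s))}$.

Without communication, use $\hat T=T_i$ in (11). If $k(i,t)\ge2$, every node can reach $i$ by time $t$. The nodes can then relay all the tensors $T_j$, rounded with mesh $\rho^E$, and (11) gives the last claim. ∎

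## Appendix D: Proof of Theorem 4

Call $(A_1,w_1),\dots,(A_h,w_h)$ a *chain* if $A_l\notin\mathcal X(K_{l-1})$ for each $l$. Here $K_0=\{0\}$, and $K_l$ is obtained by adding to $K_{l-1}$ the top $g$ left singular vectors of $P^\perp_{K_{l-1}}\Phi_{A_l}$.

Let $Q$ be one of these vectors, with singular value $\sigma>\tau$ and right singular vector $x$. Then $\Phi_{A_l}x\in\sigma Q+K_{l-1}$. On $\mathcal H(A_l,w_l)$ we have

$$|\langle T_j,\Phi_{A_l}x\rangle-\langle w_l,x\rangle|\le N\delta.$$

So, given $P_{K_{l-1}}T_j$, the coordinate $\langle T_j,Q\rangle$ lies in an interval of length at most $2N\delta/\tau$.

The $gh$ added vectors are orthonormal. By Fubini's theorem, the events of the chain confine $P_{K_h}T_j$ to a set of volume at most $(2N\delta/\tau)^{gh}$. Lemma 9 gives

$$\mu\Big(\bigcap_{l\le h}\mathcal H(A_l,w_l)\Big)\le\zeta^{gh}=\xi^{2h}. \tag{12}$$

Let $\mathcal R_0$ be the part of the given set not yet assigned to a piece, and suppose $\mu(\mathcal R_0)>2^{-L}\xi$. Start with the empty chain. While some $A\notin\mathcal X(K_l)$ and $w$ satisfy

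$$\mu(\mathcal R_l\cap\mathcal H(A,w))>\xi\,\mu(\mathcal R_l),$$

append $(A,w)$ to the chain and let $\mathcal R_{l+1}$ be this intersection.

After $h$ steps, (12) gives $2^{-L}\xi^{h+1}<\xi^{2h}$. Hence the process stops, with $gh\le g+2L/\log_2(1/\zeta)$. The final set $\mathcal R_h$ and subspace $K_h$ have the required properties.

Remove this piece and repeat. The measures of the pieces have a common positive lower bound. So after finitely many repetitions the remainder has measure at most $2^{-L}\xi$. ∎

## Appendix E: Proof of Theorem 5

The map $\sqrt2\,\Phi_A$ is an isometry. Thus $P_K^\perp\Phi_A$ has at least $d-\dim K$ singular values equal to $1/\sqrt2$. This proves part 1.

Let $r\in\{1,2\}$, and fix $\beta$ and the blocks as in Appendix A.

**1. Divide $\mathrm O(n)$ into classes.** Take a $\frac12$-net of $\mathrm O(n)$ in operator norm with at most $5^{n^2}$ points. Assign to each $A$ a net point $V$ within distance $\frac12$. Record $V$, and record to mesh $\tau$ the entries of $A_{B_0}$ and of $A_BV_B^{\mathsf T}$ for every block $B\ne B_0$.

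Matrices with the same record form a class. At most $4\beta n^2$ entries are recorded, so there are at most $\tau^{-5\beta n^2}$ classes.

**2. Separate the rows.** Fix a class, a member $\bar A$ with rows $\bar u_a$, and a block $B\ne B_0$. Let $\Pi$ project onto the orthogonal complement of the rows of $\bar A_{B_0}$. The matrix $\bar A_BV_B^{\mathsf T}$ is within $\frac12$ of the identity in operator norm. Let $z_a$, $a\in B$, be the columns of

$$\Pi V_B^{\mathsf T}(\bar A_BV_B^{\mathsf T})^{-1}.$$

They have norm at most 2.

Write $\approx$ for equality up to an error $\lesssim\tau$. Let $A$ belong to the class. Then $A_{B_0}\approx\bar A_{B_0}$ and $A_BV_B^{\mathsf T}\approx\bar A_BV_B^{\mathsf T}$. The rows of $A$ are orthonormal, so for $a,a'\in B$ and $b,b'\in B_0$,

$$\Pi u_a\approx u_a,\qquad\Pi u_b\approx0,\qquad\langle\bar u_b,u_{b'}\rangle\approx1_{b=b'},$$

$$\langle z_a,u_b\rangle\approx0,\qquad\langle z_a,u_{a'}\rangle\approx1_{a=a'}.$$

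Define a linear map on $\mathcal T$ by

$$\Lambda Q=4\sum_{a\in B,\ b\in B_0}e_a\otimes e_b\otimes\Pi^{\otimes r}\,Q[\underbrace{z_a,\dots,z_a}_{3-r},\bar u_b].$$

It has norm $\lesssim1$, and it is the same for all members of the class.

Apply $\Lambda$ to $\varphi_{ab}(A)=u_a^3u_b-u_b^3u_a$, where $a\in B$ and $b\in B_0$. A term is $\approx0$ whenever a factor $u_b$ meets $\Pi$ or some $z_{a'}$. This removes all of $u_b^3u_a$ and three of the four terms of $u_a^3u_b$. Since $3-r\ge1$, the remaining term gives

$$\Lambda\varphi_{ab}(A)\approx e_a\otimes e_b\otimes u_a^{\otimes r}. \tag{13}$$

**3. Find a small subspace for each row.** Start with $K_a=\{0\}\subset(\mathbb R^n)^{\otimes r}$ for $a\in B$. Call row $a$ of $A$ *far* if $\operatorname{dist}(u_a^{\otimes r},K_a)>\tau^{1-\beta}$. While some exposed $A$ in the class has at least $\beta|B|$ far rows in $B$, choose one, and add $u_a^{\otimes r}$ to $K_a$ for each of these rows.

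We claim that fewer than $h=\lfloor\beta^4n^r/2\rfloor$ steps occur. Suppose $h$ steps occur. Collect the vectors $e_a\otimes e_b\otimes u_a^{\otimes r}$ for all rows added in these steps and all $b\in B_0$. There are $D\ge h\beta^3n^2$ of them. Different pairs $(a,b)$ give orthogonal vectors. So, in order of addition, each is farther than $\tau^{1-\beta}$ from the span of its predecessors.

By (6), each exposed $A$ has a subspace $H_A$ of dimension less than $g$ such that all $\varphi_{ab}(A)$ are within $\tau$ of $K+H_A$. By (13), all $D$ vectors are at distance $\lesssim\tau$ from $\Lambda(K+\sum_AH_A)$, where the sum runs over the $h$ chosen matrices. This space has dimension at most $q+hg=o(D)$. Lemma 10 gives $\tau^{1-\beta}\lesssim\tau^{1-\beta/2}$, contradicting (4).

The process therefore ends with $\dim K_a\le\beta^4n^r/2$ for all $a\in B$. At that point every exposed member of the class has fewer than $\beta|B|$ far rows in $B$.

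**4. Count.** Carry out steps 2 and 3 for every block $B\ne B_0$. In an exposed member of the class, call a row *exceptional* if it is far or belongs to $B_0$. There are at most $3\beta n$ exceptional rows. Approximate each of them by a point of a $\tau$-net of the sphere, and approximate every other row by Lemma 11.

Counting classes, sets of exceptional rows and approximations, the number of outcomes is at most

$$\tau^{-5\beta n^2}\cdot2^n\cdot(3/\tau)^{3\beta n^2}\cdot\tau^{-4\beta n^2}\le\tau^{-13\beta n^2}.$$

The approximation error is at most $2\sqrt n\,\tau^{1/r-\beta}$. Moving the centers into $\mathrm O(n)$ at most doubles it, leaving a radius below $\tau^{1/r-2\beta}$.

For each fixed $\beta$ this holds for all large $n$, uniformly in $K$. Letting $\beta\to0$ sufficiently slowly proves part 2. ∎

## Appendix F: Proof of Theorem 6

We use induction on $k=k(i,t)$, simultaneously for all lists and all $\varepsilon$. Choose $j$ attaining the minimum in (2), and put $s=s_j(i,t)$. Then $k(j,s)=k-1$.

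Let $M$ be the string that $j$ sends in rounds up to and including $s$. Let $M^{\rm in}$ be what it receives before round $s$. If $k=1$, then $s=-\infty$ and both strings are empty. In that case take $L=0$ below.

**1. Choose the parameters.** Let $\kappa=m^{o(n^2)}$, $\kappa\ge1$, bound the size of $\mathcal L$. Put

$$\delta=\rho^{E_r(k)+\varepsilon},\qquad\tau=\rho^{rE_r(k-1)+\varepsilon/2},\qquad g=\Big\lceil\frac{16}{\varepsilon}(1+\log_m\kappa)\Big\rceil=o(n^2).$$

By (3), $\zeta=2Nn^3\rho^{\varepsilon/2}\le m^{-\varepsilon/8}$. Hence $\kappa\xi\le1/m$, and the subspaces in Theorem 4 satisfy

$$\dim K\le g+O(L/\log m)=o(n^{r+2}). \tag{14}$$

**2. Attach a subspace to the view of $j$.** For each pair of strings, let $\mathcal A(M^{\rm in},M)$ be the set of data on which $j$ sends $M$ when it receives $M^{\rm in}$. Fix a partition of each such set by Theorem 4.

In an execution of the protocol, let $K$ be the subspace of the piece containing $Y_j$, with $K=\{0\}$ on the remainder. If $k\ge2$, then $K$ is determined by the view of $j$ at time $s$.

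**3. Exclude dictionaries that are not exposed.** Fix the data $Y_{-j}$ of all other nodes. Given a candidate string $M$, simulating the other nodes determines a string $M^{\rm in}$. Induction on the rounds shows that $j$ actually sends $M$ if and only if $Y_j\in\mathcal A(M^{\rm in},M)$. These sets, at most $2^L$ in number, therefore partition the values of $Y_j$.

By the definition of $s$, no message sent by $j$ after round $s$ can influence node $i$ by time $t$. So the view of $i$, and hence $\mathcal L$, is constant on each set of this partition.

For a fixed $A$, the event $\|F_T(A)\|\le\delta$ equals $\mathcal H(A,w)$ with $w=-\sum_{l\ne j}F_{T_l}(A)$. Apply Theorem 4 and a union bound over $\mathcal L$ on each piece. Summing over pieces and remainders, and averaging over $Y_{-j}$, gives

$$\mathbb P\big(\exists A\in\mathcal L\setminus\mathcal X(K):\ \|F_T(A)\|\le\delta\big)\le o(1)+\xi+\kappa\xi=o(1). \tag{15}$$

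The first term accounts for the mass missing from $\mu$.

If $k=1$ or $r=0$, then $\dim K=o(n^2)$. By Theorem 5, $\mathcal X(K)$ is empty, and (15) completes the proof in these cases.

**4. Apply the induction hypothesis.** Let $k\ge2$ and $r\in\{1,2\}$. By (14) and Theorem 5, there is a list $\mathcal L'$ of $m^{o(n^2)}$ orthogonal matrices that covers $\mathcal X(K)$ at radius

$$\tau^{1/r-o(1)}\le\rho^{E_r(k-1)+\varepsilon/4-o(1)}.$$

We choose $\mathcal L'$ as a function of $K$, so it is determined by the view of $j$ at time $s$.

Suppose (7) holds and some $A\in\mathcal X(K)$ has $\|F_T(A)\|\le\delta$. By (5), some $A'\in\mathcal L'$ then satisfies

$$\|F_T(A')\|\le\rho^{E_r(k-1)+\varepsilon/5}.$$

Since $k(j,s)=k-1$, the induction hypothesis shows that this has probability $o(1)$. Together with (15), this proves the theorem. ∎
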